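\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Zero-Inflated Logistic Regression with Shared Design:\\ A Short Proof of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In zero-inflated logistic regression, the probability of a positive response is a product of two logistic functions.
If both factors use the same covariates, their coefficient vectors can be exchanged without changing the model.
Tomo, Eguchi, and Yoneoka proved that, for designs with continuous and discrete covariates and under a nondegeneracy condition, this exchange is the only ambiguity.
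This paper gives a short proof of their theorem.
We subtract a mixed product from the equation between two reciprocal probabilities, so that both sides factor again, and add the exponential growth rates at the two ends of a line.
All slopes but two cancel, and the theorem follows.
The argument needs no linear independence of exponential functions, no cases on the signs of the coefficients, and no matching of labels across values of the discrete covariates.
It covers both the original theorem and the stronger form in the revised version of their paper.
\end{abstract}

\section{Introduction}

Zero-inflated logistic regression describes a binary response that can equal one only for a latent susceptible group \citep{hall2000,diop2011}.
One logistic regression governs membership in the group, and another governs the response within it.
When the two regressions share a design matrix, the likelihood is symmetric in their coefficient vectors, and at most the unordered pair can be identified.

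Earlier work on this question includes \citet{shajarisales2020} and \citet{furmanczyk2023}, who met the same model in positive-unlabeled learning and considered covariates ranging over a whole Euclidean space.
The main theorem of \citet{tomo2026a} identifies the unordered pair when some covariates are discrete and the others range over open sets.
A revised version weakens the assumption on the coefficients \citep{tomo2026b}.

Our contribution is a simpler proof of this theorem, in its stronger form.
Along a line in the covariate space, the equality of two models reads
\begin{align}
    \label{eq:product}
    (1+e^{u_1})(1+e^{v_1})=(1+e^{u_2})(1+e^{v_2}),
\end{align}
where $u_1,v_1,u_2,v_2$ are affine functions.
Instead of expanding the products, we subtract $(1+e^{u_2})(1+e^{v_1})$ from both sides.
A comparison of growth rates then shows that either $(u_1,v_1)=(u_2,v_2)$, or $u_1$ and $v_2$ have the same slope.
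A single choice of labels, made at the outset, excludes the second alternative on all the lines that we use.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:shared} reviews prior work and states the results.
Section~\ref{sec:discussion} compares the proof with the original one, and Section~\ref{sec:conclusion} gives concluding remarks.
The whole proof of the theorem is in Appendix~\ref{apx:theorem}.

\section{Zero-inflated Logistic Regression Model}
\label{sec:model}

Write $F(\mu):=1/(1+e^{-\mu})$ for $\mu\in\mathbb{R}$.
Given covariate vectors $x\in\mathbb{R}^d$ and $z\in\mathbb{R}^p$, each with first entry $1$, let $y^\ast$ and $h$ be independent Bernoulli variables with success probabilities $F(\beta^\top x)$ and $F(\gamma^\top z)$.
The observed response is $y=hy^\ast$, so that $h=0$ produces a structural zero and
\begin{align*}
    \mathbb{P}(y=1\mid x,z)=F(\beta^\top x)F(\gamma^\top z).
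\end{align*}

\section{Shared-Design Model}
\label{sec:shared}

From now on, $z=x$.
Specifying the conditional distribution of $y$ is then the same as specifying
\begin{align*}
    \pi_{\beta,\gamma}(x):=F(\beta^\top x)F(\gamma^\top x),
    \qquad \beta,\gamma\in\mathbb{R}^d.
\end{align*}
We write $(\beta_1,\gamma_1)\sim(\beta_2,\gamma_2)$ if $(\beta_1,\gamma_1)$ equals $(\beta_2,\gamma_2)$ or $(\gamma_2,\beta_2)$.
The function $\pi_{\beta,\gamma}$ depends only on the equivalence class $[\beta,\gamma]$.

\subsection{Prior Work on Identifiability}

The identifiability result of \citet{diop2011} relies on a continuous covariate that enters only one component, and so does not apply to a shared design.
Theorem~1 of \citet{shajarisales2020} and Theorem~1 of \citet{furmanczyk2023} recover $[\beta,\gamma]$ from the values of $\pi_{\beta,\gamma}$ on all of $\{1\}\times\mathbb{R}^{d-1}$.
The support conditions below are those of \citet{tomo2026a}.
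The three results are their Proposition~3.1, Theorem~3.2, and Corollary~3.3, which we state under the weaker hypotheses of Proposition~5.1, Theorem~5.2, and Corollary~5.3 of \citet{tomo2026b}.

\subsection{Identifiability under Shared Design}

We index coordinates by $0,\ldots,d-1$, and write $x=(1,\tilde{x}^\top)^\top$ and $\beta=(\beta_0,\beta_{-0}^\top)^\top$, and likewise for other coefficient vectors.
The first support condition describes a continuous design.

\begin{itemize}
    \item[(C1)] Some nonempty open set $\mathcal{U}\subset\mathbb{R}^{d-1}$ lies in the support of $\tilde{x}$.
\end{itemize}

\begin{proposition}
\label{prop:continuous}
Assume (C1), and let $(\beta_{1,-0},\gamma_{1,-0})\neq(0,0)$.
If $\pi_{\beta_1,\gamma_1}=\pi_{\beta_2,\gamma_2}$ on $\{1\}\times\mathcal{U}$, then $(\beta_1,\gamma_1)\sim(\beta_2,\gamma_2)$.
\end{proposition}

For a mixed design, split $\tilde{x}$ into a continuous part $\tilde{x}^{(1)}\in\mathbb{R}^r$ followed by a discrete part $\tilde{x}^{(2)}\in\mathbb{R}^s$, where $r\geq1$, $s\geq0$, and $r+s=d-1$.
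Coefficient vectors are split in the same way, as $\beta=(\beta_0,\beta^{(1)\top},\beta^{(2)\top})^\top$.

\begin{itemize}
    \item[(C2)] Some set $\mathcal{S}$ of values taken by $\tilde{x}^{(2)}$ with positive probability has affine hull $\mathbb{R}^s$, and for every $\xi\in\mathcal{S}$, some nonempty open set $\mathcal{U}_\xi\subset\mathbb{R}^r$ lies in the support of $\tilde{x}^{(1)}$ given $\tilde{x}^{(2)}=\xi$.
\end{itemize}

Condition (C1) is the case $s=0$.
Under (C2), put
\begin{align*}
    \mathcal{X}:=\left\{(1,w^\top,\xi^\top)^\top:\ \xi\in\mathcal{S},\ w\in\mathcal{U}_\xi\right\}.
\end{align*}
The main theorem is the following.

\begin{theorem}
\label{thm:main}
Assume (C2), and let $\beta_1^{(1)}\neq\gamma_1^{(1)}$.
If $\pi_{\beta_1,\gamma_1}=\pi_{\beta_2,\gamma_2}$ on $\mathcal{X}$, then $(\beta_1,\gamma_1)\sim(\beta_2,\gamma_2)$.
\end{theorem}

See Appendix~\ref{apx:theorem} for the proof.
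Nothing is assumed about the competing pair $(\beta_2,\gamma_2)$.
The statement in \citet{tomo2026a} requires $\beta_1^{(1)}$, $\gamma_1^{(1)}$, and $\beta_1^{(1)}+\gamma_1^{(1)}$ to be pairwise distinct, and is therefore a special case.
The theorem has the following consequence for the likelihood.

\begin{corollary}
\label{cor:likelihood}
Assume (C2), and let $\mathbb{P}(y=1\mid x)=\pi_{\beta^\ast,\gamma^\ast}(x)$ with $\beta^{\ast(1)}\neq\gamma^{\ast(1)}$.
Then $[\beta^\ast,\gamma^\ast]$ is the unique maximizer on $(\mathbb{R}^d\times\mathbb{R}^d)/{\sim}$ of
\begin{align*}
    \mathcal{L}(\beta,\gamma)
    :=\mathbb{E}\left[y\log\pi_{\beta,\gamma}(x)+(1-y)\log\{1-\pi_{\beta,\gamma}(x)\}\right].
\end{align*}
\end{corollary}

Proposition~\ref{prop:continuous} and Corollary~\ref{cor:likelihood} are proved in Appendix~\ref{apx:consequences}.
Neither is used in the proof of the theorem.

\section{Discussion}
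\label{sec:discussion}

The proof in \citet{tomo2026a} has three stages.
It first establishes the linear independence of multivariate exponential functions, by choosing a generic line and invoking the univariate case.
It then expands the reciprocal probabilities, matches two sets of three exponent vectors, singles out the vector that is the sum of the other two, and compares coefficients to recover the intercepts.
Finally, it applies this result for each $\xi\in\mathcal{S}$ and shows that the resulting permutation does not depend on $\xi$.

Here, Lemma~\ref{lem:slope} replaces the first two stages by one subtraction and one linear equation between slopes.
The intercepts need no separate argument, because the lemma concludes that the affine functions themselves are equal.
The growth rate at a single end of the line would involve maxima of slopes and lead to cases on their order and signs.
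Adding the rates at both ends removes these cases, since the maximum and the minimum of two numbers add up to their sum.
In particular, zero slopes and opposite slopes need no special treatment.
The matching of permutations in the third stage also disappears, because the slope condition in the lemma does not involve $\xi$.
Apart from elementary limits, we use only the identity theorem: two real analytic functions on $\mathbb{R}$ that agree on a nonempty open interval agree everywhere.
This comparison is with the proof in \citet{tomo2026a}; we have not examined the appendices containing the proofs of \citet{shajarisales2020}, \citet{furmanczyk2023}, and \citet{tomo2026b}.

Several ingredients are borrowed.
Taking reciprocals, restricting to a line, and using the affine hull of $\mathcal{S}$ all occur in \citet{tomo2026a}, as does the standard Kullback--Leibler argument for the corollary.
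That the extreme exponents of exponential sums add under multiplication is classical.
It is basic to the factorization theory of \citet{ritt1927}, and is the one-dimensional form of the additivity of Newton polytopes.
The simplification comes from applying this fact after the mixed product has been subtracted.

As \citet{tomo2026b} point out, the hypothesis $\beta_1^{(1)}\neq\gamma_1^{(1)}$ cannot be omitted from the theorem.
For instance, $F(w)F(w+1)$ and $F(w+\xi)F(w+1-\xi)$ agree for all $w\in\mathbb{R}$ and $\xi\in\{0,1\}$, although their coefficient pairs are not equivalent.
All four slopes in $w$ are equal here, so no choice of labels makes Lemma~\ref{lem:slope} applicable.

\section{Concluding Remarks}
\label{sec:conclusion}

Identifiability of the shared-design model up to exchange follows from one factored identity on lines parallel to a single continuous coordinate.
The slopes in that coordinate fix the labels, and the identity then determines both linear predictors on a set that spans the covariate space.

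\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{apx:theorem}

We begin with a statement in one variable.
The slope of an affine function $u:\mathbb{R}\to\mathbb{R}$ is denoted by $u'$.

\begin{lemma}
\label{lem:slope}
Let $u_1,v_1,u_2,v_2:\mathbb{R}\to\mathbb{R}$ be affine functions that satisfy \eqref{eq:product} on a nonempty open interval.
If $u_1'\neq v_2'$, then $u_1=u_2$ and $v_1=v_2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Both sides of \eqref{eq:product} are analytic, so the equation holds on $\mathbb{R}$.
Subtracting $(1+e^{u_2})(1+e^{v_1})$ gives
\begin{align}
    \label{eq:difference}
    (e^{u_1}-e^{u_2})(1+e^{v_1})=(1+e^{u_2})(e^{v_2}-e^{v_1}).
\end{align}
If either difference is the zero function, then so is the other, and we are done.
Suppose that neither is, and consider the sum of growth rates
\begin{align*}
    \rho(f):=\lim_{t\to+\infty}\frac{\log|f(t)|}{t}+\lim_{t\to-\infty}\frac{\log|f(t)|}{t}.
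\end{align*}
Each factor in \eqref{eq:difference} is a nonzero function $f=e^{a}\pm e^{b}$ with $a$ and $b$ affine.
For such $f$, the two limits are $\max\{a',b'\}$ and $\min\{a',b'\}$: one term dominates at each end if $a'\neq b'$, and $f$ is a nonzero multiple of $e^{a}$ if $a'=b'$.
Hence $\rho(f)=a'+b'$.
Since $\rho(fg)=\rho(f)+\rho(g)$, equation \eqref{eq:difference} yields
\begin{align*}
    (u_1'+u_2')+v_1'=u_2'+(v_2'+v_1').
\end{align*}
Thus $u_1'=v_2'$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k\in\{1,\ldots,r\}$ with $\beta_{1,k}\neq\gamma_{1,k}$.
At least one of these two numbers differs from $\gamma_{2,k}$.
Exchanging $\beta_1$ and $\gamma_1$ affects neither the hypotheses nor the conclusion, so we may assume that
\begin{align}
    \label{eq:labels}
    \beta_{1,k}\neq\gamma_{2,k}.
\end{align}

Let $x\in\mathcal{X}$, and let $\mathbf{e}_k$ be the unit vector of coordinate $k$.
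The sets $\mathcal{U}_\xi$ are open, so $x+t\mathbf{e}_k\in\mathcal{X}$ for small $|t|$.
For these $t$, taking reciprocals in $\pi_{\beta_1,\gamma_1}=\pi_{\beta_2,\gamma_2}$ gives \eqref{eq:product} with
\begin{align*}
    u_j(t):=-\beta_j^\top(x+t\mathbf{e}_k),
    \qquad
    v_j(t):=-\gamma_j^\top(x+t\mathbf{e}_k),
    \qquad j=1,2.
\end{align*}
By \eqref{eq:labels}, Lemma~\ref{lem:slope} applies.
Evaluating its conclusion at $t=0$ shows that $\beta_1-\beta_2$ and $\gamma_1-\gamma_2$ are orthogonal to every $x\in\mathcal{X}$.
A vector $c$ orthogonal to $\mathcal{X}$ has $c^{(1)}=0$ because $\mathcal{U}_\xi$ is nonempty and open, and then $c_0=0$ and $c^{(2)}=0$ because $\mathcal{S}$ has affine hull $\mathbb{R}^s$.
Therefore, $(\beta_1,\gamma_1)=(\beta_2,\gamma_2)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:continuous} and Corollary~\ref{cor:likelihood}}
\label{apx:consequences}

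\begin{proof}[Proof of Proposition~\ref{prop:continuous}]
If \eqref{eq:labels} can be arranged for some $k\geq1$ by exchanges within the two pairs, the preceding proof applies with $s=0$.
Otherwise, $\beta_{1,-0}$, $\gamma_{1,-0}$, $\beta_{2,-0}$, and $\gamma_{2,-0}$ all equal one vector $b$, which is nonzero by assumption.
Then $\tau:=\exp(-b^\top\tilde{x})$ takes infinitely many values on $\mathcal{U}$, and the two quadratic polynomials
\begin{align*}
    (1+e^{-\beta_{j,0}}\tau)(1+e^{-\gamma_{j,0}}\tau),
    \qquad j=1,2,
\end{align*}
agree at all of them.
The polynomials are therefore equal, and their roots $-e^{\beta_{j,0}}$ and $-e^{\gamma_{j,0}}$ agree up to order.
Hence $(\beta_1,\gamma_1)\sim(\beta_2,\gamma_2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:likelihood}]
The function $\mathcal{L}$ takes values in $[-\infty,0]$, and $\mathcal{L}(\beta^\ast,\gamma^\ast)$ is finite because the entropy of a Bernoulli distribution is at most $\log2$.
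Conditioning on $x$ gives
\begin{align*}
    \mathcal{L}(\beta^\ast,\gamma^\ast)-\mathcal{L}(\beta,\gamma)
    =\mathbb{E}\left[\mathrm{KL}\bigl(\operatorname{Bernoulli}(\pi_{\beta^\ast,\gamma^\ast}(x))\,\big\|\,\operatorname{Bernoulli}(\pi_{\beta,\gamma}(x))\bigr)\right]
    \geq0,
\end{align*}
where $\mathrm{KL}$ is the Kullback--Leibler divergence.
Equality holds exactly when the closed set $\{\pi_{\beta,\gamma}=\pi_{\beta^\ast,\gamma^\ast}\}$ has probability one.
In that case, the set contains the support of $x$, which contains $\mathcal{X}$ by (C2).
Theorem~\ref{thm:main} then gives $(\beta,\gamma)\sim(\beta^\ast,\gamma^\ast)$.
\end{proof}

\end{document}
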